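# Multi-task Learning of Order-Consistent Latent Causal Graphs with a Dimension-Free Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$ Gaussian linear structural equation models that share a causal order and whose union graph has in-degree at most $d$. The $p$ causal variables are hidden, and every task observes the same unknown linear mixture of them. We prove that $\lfloor d^2/4\rfloor+2d+3$ tasks suffice, **whatever the value of $p$**, to recover the variables and the union graph for almost all parameters. Recovery is up to an ambiguity that no number of tasks can remove. The result uses only covariance matrices. It needs no interventions, equal variances, non-Gaussianity, or sparsity of the mixing matrix. We also prove that $\lfloor (d+3)^2/4\rfloor-1$ tasks are necessary, so the optimal number is $d^2/4+O(d)$. The upper bound is constructive: for each fixed $d$, our algorithm recovers the model from exact covariances in polynomially many real operations.

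## 1 Introduction

Related datasets can reveal causal structure that none of them reveals alone. Chen et al. [1] formalized relatedness by two assumptions: the directed acyclic graphs (DAGs) of the tasks have a common causal order, and the union of their supports is sparse. They showed that a non-identifiable DAG becomes recoverable when it is estimated alongside identifiable ones. Their result needs some tasks with equal noise variances, and it needs every causal variable to be measured directly.

Direct measurement is a strong requirement. In gene expression and brain imaging, the causal variables may be pathways or sources that reach the instrument only as mixtures. Recovering such variables together with their graph is the goal of causal representation learning [3].

A central question there is how many tasks are needed. The Gaussian case is difficult because one task says nothing about the mixing beyond its range: any positive definite covariance is compatible with any latent graph. The guarantees known to us for dependent Gaussian variables and unrestricted mixing use a number of tasks that grows with $p$ [4–9].

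We show that the two sharing assumptions of [1] remove this dependence on $p$.

- **Sufficiency.** For almost all edge weights and noise variances, $\lfloor d^2/4\rfloor+2d+3$ tasks identify the latent variables and the Markov equivalence class of the union graph, up to an unavoidable ambiguity. Five tasks suffice for $d=1$ and eight for $d=2$. Out-degrees are unrestricted.
- **Necessity.** With fewer than $\lfloor(d+3)^2/4\rfloor-1$ tasks, even the number of latent edges is not generically identifiable.
- **Computation.** The model can be recovered in $Kp^{O(d^2)}$ real operations, without searching over causal orders.

The algorithm rests on two observations. First, a sink gives a direction that all the precision matrices send into one subspace of dimension at most $d+1$. A few generic tasks rule out accidental directions of this kind, which lets us confine every latent variable to a small known subspace. Second, the model is invariant under rescaling the latent variables. We compute a Lie algebra that contains these rescalings, and the eigenvectors of a random element of it unmix the data.

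Section 2 describes the model and its ambiguity. Section 3 states the results, Section 4 gives the algorithm, and Section 5 reviews related work. The proofs are in the appendices.

## 2 Background

Let $G$ be a DAG on $[p]$. A Gaussian linear structural equation model (SEM) on $G$ is
$$Z=B^\top Z+W,\qquad W\sim\mathcal N(0,\Omega),$$
where $\Omega$ is positive diagonal and $B_{ij}=0$ unless $i\to j$. We write $\theta=(B,\Omega)$. The covariance of $Z$ is
$$\Sigma(\theta)=(I-B)^{-\top}\Omega(I-B)^{-1},$$
and $\mathcal M(G)$ is the set of all such matrices. For invertible diagonal $D$,
$$D\,\Sigma(B,\Omega)\,D=\Sigma(D^{-1}BD,\;D\Omega D).\tag{1}$$

**Conditional independence.** For vectors $y=(a,b,c_1,\dots,c_s)$ in $\mathbb R^p$, define the polynomial
$$f_y(\Sigma)=\det\big([a,c_1,\dots,c_s]^\top\,\Sigma\,[b,c_1,\dots,c_s]\big).\tag{2}$$
When the $c_l$ are linearly independent, it vanishes exactly when $a^\top Z$ and $b^\top Z$ are independent given the $c_l^\top Z$. We call these polynomials *minors*.

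**Identifiability and equivalence.** Markov equivalent DAGs have the same model $\mathcal M(G)$. Hidden variables bring a second ambiguity.

**Definition 2.1.** Write $i\preceq j$ if $i=j$, or if some DAG Markov equivalent to $G$ has $i\to j$ and $\mathrm{ch}(j)\subseteq\mathrm{ch}(i)$. An invertible matrix $g$ is *admissible* if $g_{ij}=0$ unless $i\preceq j$.

**Proposition 2.1** (cf. [12]).

(a) Let $i\ne j$. Replacing $Z_j$ by $Z_j+tZ_i$ preserves $\mathcal M(G)$ for every $t\in\mathbb R$ if and only if $i\preceq j$.

(b) Every admissible $g$ satisfies $g^\top\mathcal M(G)g=\mathcal M(G)$.

Thus $g^\top Z$ follows an SEM on $G$ whenever $Z$ does, and no collection of tasks can distinguish the two. For example, in a directed path on at least three nodes, each endpoint may be mixed with its neighbor, while the interior variables may only be rescaled. Appendix C proves the proposition.

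## 3 Joint recovery of multiple latent DAGs

For $k=1,\dots,K$, task $k$ is
$$Z^{(k)}=B^{(k)\top}Z^{(k)}+W^{(k)},\qquad X^{(k)}=AZ^{(k)}.$$
Only $X^{(k)}$ is observed. The unknown matrix $A$ has full column rank and is otherwise arbitrary. Write $\Sigma^{(k)}=\Sigma(\theta^{(k)})$ and $C^{(k)}=A\Sigma^{(k)}A^\top$.

The range of $C^{(1)}$ is the range of $A$. After restricting to it, we may assume that $p$ is known and $A$ is square. A *feature* is a vector $y\in\mathbb R^p$, standing for the variable $y^\top X$.

### 3.1 Assumption

**Similarity.** The tasks share an order and a sparse union support.

**Condition 3.1** (Consistent order and sparse union). The union of the supports of $B^{(1)},\dots,B^{(K)}$ is a DAG $G$ of in-degree at most $d$. The bound $d$ is known, and $1\le d<p$.

**Faithfulness.** Two further conditions exclude coincidences among the parameters. Theorem 3.1 shows that both hold almost everywhere once there are enough tasks.

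For $S\subseteq[p]$, let $\Theta_S=(\Sigma_{SS})^{-1}$. Let $M_S$ be the undirected graph on $S$ that joins $i$ and $j$ when $(\Theta_S)_{ij}$ is not identically zero on $\mathcal M(G)$. For $T\subseteq S$, let $N_S[T]$ consist of $T$ and its neighbors in $M_S$. For $v\in\mathbb R^S$, put
$$R_S(v)=\operatorname{span}\{\Theta_S^{(k)}v:1\le k\le 2d+3\}.$$
This is always a subspace of $\mathbb R^{N_S[\operatorname{supp}v]}$.

**Condition 3.2** (Rank faithfulness). For every $S$ and every nonzero $v\in\mathbb R^S$,
$$\dim R_S(v)\ge\min\{|N_S[\operatorname{supp}v]|,\;d+2\}.$$

**Condition 3.3** (Local faithfulness). Let $I,I'\subseteq[p]$ have size at most $d+1$. Suppose $a,c_1,\dots,c_s$ are supported on $I$ and $b$ is supported on $I'$. If $f_y(\Sigma^{(k)})=0$ for all $k$, then $f_y$ vanishes on $\mathcal M(G)$.

### 3.2 Main result: recovery of the variables and the graph

**Definition 3.1** (Recovery). Features $\hat y_1,\dots,\hat y_p$ and a Markov equivalence class *recover the model* if, after a common relabelling, the class is that of $G$ and
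$$\hat y_j^\top X=\sum_{i\preceq j}g_{ij}Z_i\qquad(j\in[p])$$
for an admissible matrix $g$.

**Theorem 3.1** (Recovery). Let $G$ be any DAG on $[p]$ of in-degree at most $d$, and let
$$K\ge\lfloor d^2/4\rfloor+2d+3.\tag{3}$$

(a) Conditions 3.1–3.3 hold for Lebesgue-almost every $(\theta^{(1)},\dots,\theta^{(K)})$.

(b) Under these conditions, for every $A$, Algorithm 1 recovers the model from $d$ and $C^{(1)},\dots,C^{(K)}$ with probability one.

(c) The algorithm uses $Kp^{O(d^2)}$ operations. An operation is a real arithmetic operation or comparison, a Gaussian draw, or the extraction of the roots of a univariate polynomial.

**Identifiability.** The algorithm sees only the covariances. Hence two models that satisfy the conditions and produce the same observed distributions are both recovered by one output. They therefore agree up to relabelling, Markov equivalence and an admissible matrix. As usual under faithfulness, uniqueness holds among the models that satisfy the conditions.

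**Diversity of the tasks.** The parameters may be drawn from any joint density. In particular, the tasks may be arbitrarily close to one another, and the changes at different nodes may be dependent. Tasks beyond the number in (3) may have arbitrary parameters on $G$, including zero weights. Only second moments are used, so the theorem also applies to non-Gaussian noise with uncorrelated coordinates.

**Fewer tasks.** Step 1 of the algorithm uses only $2d+3$ tasks. It already gives a basis of features, each of which mixes at most $d+1$ latent variables (Lemma B.4).

**Corollary 3.1** (Estimation). Fix a model satisfying (3) and Conditions 3.1–3.3, and observe $n$ independent samples per task. There is an estimator, depending only on $d$ and the data, with the following property as $n\to\infty$. Its features lie within $O_P(n^{-1/2})$ of features that recover the model, and its equivalence class is the corresponding one with probability tending to one.

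The corollary is pointwise in the parameters and makes no claim about running time.

### 3.3 Optimality of the number of tasks

**Theorem 3.2** (Lower bound). Let $1\le d<p$ and $K\le\lfloor(d+3)^2/4\rfloor-2$. There are DAGs $G_0,G_1$ on $[p]$, of in-degree at most $d$ and with different numbers of edges, that have the following property. Whatever null sets are removed from their $K$-task parameter spaces, some remaining parameters and some invertible mixing matrices give identical observed distributions in every task.

Put $\kappa(d)=\lfloor(d+3)^2/4\rfloor-1$. The two theorems say that $\kappa(d)$ tasks are necessary and $\kappa(d+1)$ are sufficient.

| In-degree $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Necessary | 3 | 5 | 8 | 11 | 15 |
| Sufficient, for every $p$ | 5 | 8 | 11 | 15 | 19 |

## 4 Algorithm

A conditional independence between two unrestricted features is weak evidence. It imposes only $K$ equations on about $2p$ unknowns. Step 1 therefore starts from a rank constraint, which imposes many equations at once. It finds subspaces of dimension at most $d+1$ such that each latent variable lies in one of them together with its parents.

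Inside these subspaces there are few unknowns, so independences shared by all tasks are reliable. Step 2 collects them and obtains equations for the whole model.

Step 3 finds symmetries of these equations. For a matrix $L$ and a polynomial $f$ in a symmetric matrix $C$, define
$$(\partial_Lf)(C)=\frac{d}{dt}\Big|_{t=0}f\big(e^{tL^\top}Ce^{tL}\big).$$
This expression is linear in $L$, so the symmetries are found by solving a linear system.

> **Algorithm 1: Joint unmixing**
>
> **Step 1 (localize).** Set $U=\mathbb R^p$. While $U\ne\{0\}$:
>
> - Let the columns of $Q$ be a basis of $U$, and put $P_k=(Q^\top C^{(k)}Q)^{-1}$ for $k\le2d+3$.
> - Find $x\ne0$ such that $V=\operatorname{span}\{P_kx:k\le2d+3\}$ has dimension at most $d+1$.
> - Compute $E=\{x':P_kx'\in V\text{ for all }k\le2d+3\}$.
> - Record the subspace $QV$, and replace $U$ by $QE^\perp$.
>
> Call the recorded subspaces $F_1,\dots,F_q$.
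>
> **Step 2 (find equations).** Call $y=(a,b,c_1,\dots,c_s)$ *local* if $s\le d$, the vectors $a,c_1,\dots,c_s$ lie in one $F_\alpha$, and $b$ lies in some $F_\beta$. Compute
> $$\mathcal I=\operatorname{span}\{f_y:\ y\text{ is local and }f_y(C^{(k)})=0\text{ for all }k\}.$$
>
> **Step 3 (unmix).** Compute
> $$\mathfrak a=\{L:\ LF_\alpha\subseteq F_\alpha\text{ for all }\alpha,\quad\partial_L\mathcal I\subseteq\mathcal I\}.$$
> Draw $L$ from a nondegenerate Gaussian distribution on $\mathfrak a$. Take an eigenvector for each real eigenvalue. For each pair of conjugate non-real eigenvalues, take the real and imaginary parts of one eigenvector. Output these vectors as $\hat y_1,\dots,\hat y_p$.
>
> **Step 4 (read off the graph).** Evaluate the minors of all local tuples of distinct output features. If a minor vanishes in every task, declare its first two features nonadjacent and record the others as their separating set. Join all other pairs. Mark an unshielded triple as a collider when its middle node is outside the recorded separating set of its endpoints. Output this skeleton and these colliders.

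The nonlinear searches in Steps 1 and 2 reduce to polynomial systems in $O(d^2)$ variables. Appendix B.4 gives the details.

## 5 Related work

**Multi-task DAG estimation.** Wang, Segarra and Uhler [16] and Chen et al. [1] analyze joint estimators under a shared order. Chang and Taskin [2] show that differences between the graphs can help identify that order. These works observe the causal variables directly.

**Causal representation learning.** *(i) Interventions.* Squires et al. [4] use one perfect intervention per latent node and show that this is necessary in their model in the worst case. Extensions cover nonlinear mixing [5] and multi-node interventions [6]. Lee, Jin and Aragam [9] use logarithmically many multi-node interventions. Our tasks change all mechanisms at once, so lower bounds for single-node interventions do not apply to them.

*(ii) General changes.* Liu et al. [7] and Zhang et al. [8] allow nonlinear mixing and use a number of environments that grows with $p$. The closest setting is that of Jin and Syrgkanis [10], who study linear SEMs on a common graph under linear mixing. They identify the variables up to a surrounded-node ambiguity, of which Definition 2.1 is the Gaussian counterpart. Their argument relies on non-Gaussian noise, which lets independent component analysis recover the noise variables within each task. For independent Gaussian sources, joint diagonalization of covariances is classical [11].

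**Techniques.** Draisma and Zwiernik [12] determined the linear symmetries of Gaussian Bayesian networks. Proposition 2.1 is a form of their result, proved here for completeness. Undoing a hidden change of basis through a Lie algebra of symmetries is an idea used by Kayal [13]. The search in Step 1 is a MinRank problem, and we use a kernel formulation as in [14]. Eliminating nodes with small neighborhoods is familiar from structure learning with observed variables [15].

## 6 Conclusion and discussion

A shared order and a sparse union support generically determine both the causal variables and the equivalence class of their graph, up to the unavoidable ambiguity. The required number of Gaussian tasks is $d^2/4+O(d)$, independently of the number of variables.

Our algorithm assumes exact covariances and exact real computation, and its exponent depends on $d$. A numerically stable version with explicit sample bounds remains open. So does the gap of about $d/2$ tasks between Theorems 3.1 and 3.2.

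## Appendix A. Definitions and notation

1. $\mathcal M=\mathcal M(G)$.
2. $\mathbb R^I$ is the subspace of vectors supported on $I$, and $E_{ij}=e_ie_j^\top$.
3. The *family* of $u$ is $\{u\}\cup\mathrm{pa}(u)$. Every node counts as its own ancestor.
4. $a\perp b\mid S$ denotes d-separation in $G$.
5. Facts F1–F5 are collected in Appendix F.

## Appendix B. Details of Theorem 3.1: recovery

**Proof outline.** Appendix B.1 proves part (a) by counting dimensions. Appendix B.2 shows that Step 1 never gets stuck and that its subspaces contain all families. Appendix B.3 analyzes Steps 2–4, and Appendix B.4 bounds the cost.

### B.1 The conditions are generic

Condition 3.1 holds whenever all edge weights are nonzero. The other two conditions use the following lemma.

**Lemma B.1.** Let $\{\varphi_y\}_{y\in Y}$ be a semialgebraic family of rational functions of $\theta$, with no poles on the parameter space. Suppose $\dim Y<m$. For almost every $(\theta^{(1)},\dots,\theta^{(m)})$, each $\varphi_y$ that vanishes at all $m$ points vanishes identically.

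*Proof.* Let $\ell$ be the dimension of the parameter space. If $\varphi_y\not\equiv0$, its zero set has dimension at most $\ell-1$. The tuples $(y,\theta^{(1)},\dots,\theta^{(m)})$ that violate the conclusion therefore form a set of dimension at most $\dim Y+m(\ell-1)<m\ell$. Its projection to the parameters is null by F3. ∎

**Condition 3.3.** Fix $I,I'$ and $s$. If $a,c_1,\dots,c_s$ are dependent or $b=0$, then $f_y\equiv0$. Otherwise $f_y$ is determined, up to a nonzero factor, by the line through $b$ and the flag
$$\operatorname{span}(c_1,\dots,c_s)\subset\operatorname{span}(a,c_1,\dots,c_s)\subseteq\mathbb R^I.$$
Such flags form a manifold of dimension $(s+1)(|I|-s)-1$, covered by finitely many semialgebraic charts. The total number of parameters is at most
$$(s+1)(d+1-s)-1+d\le\lfloor d^2/4\rfloor+2d<K.$$
Lemma B.1 applies to each of the finitely many choices.

**Lemma B.2.** Condition 3.2 holds for almost all parameters.

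*Proof.* Only the first $2d+3$ tasks matter. Fix $S$ and a nonempty $T\subseteq S$, and consider unit vectors $v$ with support exactly $T$. Put $t=|T|$.

*Case 1: $t\le d+1$.* Choose $J\subseteq N_S[T]$ of size $\min\{|N_S[T]|,d+2\}$. We claim that $u^\top\Theta_Sv$ is not identically zero on $\mathcal M$ for any unit vector $u\in\mathbb R^J$.

Otherwise (1) gives $u^\top D\Theta_SDv=0$ for all positive diagonal $D$ and all $\Sigma\in\mathcal M$. The coefficient of $D_{ii}^2$ gives $u_iv_i=0$, so $u$ vanishes on $T$. Each $i\in J\setminus T$ has a neighbor $j\in T$ in $M_S$. The coefficient of $D_{ii}D_{jj}$ gives $u_iv_j=0$. Hence $u=0$, a contradiction.

The pairs $(u,v)$ form a set of dimension at most $2d+1$. By Lemma B.1, for almost all parameters and every $v$, the rows indexed by $J$ in
$$[\Theta_S^{(1)}v,\dots,\Theta_S^{(2d+3)}v]\tag{4}$$
are linearly independent. This is the required bound.

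*Case 2: $t\ge d+2$.* We show that the rows of (4) indexed by $T$ have rank at least $d+2$.

Fix any parameters. Use (1) to replace each $\Theta_S^{(k)}$ by $D_k\Theta_S^{(k)}D_k$, where $D_k$ is positive diagonal with entries equal to one outside $T$. Put $H=(\Theta_S^{(k)})_{TT}$ and $z=(D_kv)_T$. In row $i\in T$, column $k$ of (4) becomes
$$z_i(Hz)_i/v_i.$$

The homogeneous quadratic map $\psi(z)=(z_i(Hz)_i)_{i\in T}$ has no nonzero complex zero. Indeed, a zero with support $J\ne\emptyset$ would satisfy $H_{JJ}z_J=0$, whereas $H_{JJ}$ is positive definite. Thus $\|\psi(z)\|\ge c\|z\|^2$ on $\mathbb C^T$ for some $c>0$. The fibers of $\psi$ are compact affine varieties, so they are finite.

For fixed $v$, the map from $(D_1,\dots,D_{2d+3})$ to the $t\times(2d+3)$ submatrix therefore has finite fibers. Its domain and target have the same dimension. Matrices of rank at most $d+1$ have codimension
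$$(t-d-1)(d+2)\ge t.$$
So the bad scalings for a fixed $v$ have codimension at least $t$. The vector $v$ ranges over a set of dimension $t-1$, so the scalings that are bad for some $v$ form a null set.

This holds for every starting choice of parameters. By Fubini's theorem, for some fixed scaling the preimage of the bad parameter set is null. By (1), that scaling acts on the parameters by an invertible linear map. The bad parameter set is therefore null as well. ∎

This proves part (a).

### B.2 Analysis of Step 1

The change of coordinates $y\mapsto A^\top y$ carries each step of the algorithm to the same step for $A=I$. We therefore assume $A=I$. Number the nodes in a topological order of $G$.

By F1, two nodes of $S$ are adjacent in $M_S$ exactly when the moral graph of the ancestors of $S$ joins them by a path whose interior avoids $S$. Also, the Schur complement formula gives, for distinct $u,w\in S$,
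$$N_{S\setminus\{w\}}[u]\subseteq
\begin{cases}N_S[u]\cup N_S[w],&w\in N_S[u],\\ N_S[u],&w\notin N_S[u].\end{cases}\tag{5}$$

Step 1 may delete nodes that are not sinks. The next lemma shows that this is harmless. Write $S_u=S\cap[u]$. Call $S$ *good* if every $u\in S$ has at most $d$ neighbors in $M_{S_u}$.

**Lemma B.3.** The set $[p]$ is good. If $S$ is good and $w$ has at most $d$ neighbors in $M_S$, then $S\setminus\{w\}$ is good.

*Proof.* The neighbors of $u$ in $M_{[u]}$ are its parents, which proves the first claim. For the second, we use two observations about $u\in S$.

(i) *$M_{S_u}$ is a subgraph of $M_S$.* All ancestors of $S_u$ lie in $[u]$. A path among them whose interior avoids $S_u$ therefore has its interior outside $S$.

(ii) *The neighbors of $u$ in $M_{S_u}$ are pairwise adjacent.* The node $u$ is a sink among the ancestors of $S_u$. Its moral neighbors there are its parents, which form a clique. Take paths to $u$ from two of its neighbors in $M_{S_u}$. Delete $u$ from both, and join their last nodes if these differ. The resulting walk contains a path whose interior avoids $S_u$.

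Now let $u\in S\setminus\{w\}$. If $u<w$, then $S_u$ is unchanged. If $u>w$ and the two are not adjacent in $M_{S_u}$, then $u$ gains no neighbor, by (5). In the remaining case, (ii) and (i) give
$$N_{S_u}[u]\subseteq N_{S_u}[w]\subseteq N_S[w].$$
By (5), the new neighbors of $u$ all lie in $N_S[w]\setminus\{w\}$, which has at most $d$ elements. ∎

**Lemma B.4.** Step 1 terminates within $p$ rounds. Each recorded subspace has the form $F_\alpha=\mathbb R^{I_\alpha}$ with $|I_\alpha|\le d+1$. Every family of $G$ is contained in some $I_\alpha$.

*Proof.* We show by induction that each round starts with $U=\mathbb R^S$ for a good set $S$. A change of the basis $Q$ only reparametrizes $x$, so take the standard basis. Then $P_k=\Theta_S^{(k)}$.

The last node $u$ of $S$ has at most $d$ neighbors in $M_S$. Hence $x=e_u$ is a valid choice, and the search succeeds.

Let $x$ be any valid choice, and put $I=N_S[\operatorname{supp}x]$. Condition 3.2 gives $|I|\le d+1$ and $V=\mathbb R^I$. The same argument gives $R_S(x')=\mathbb R^{N_S[\operatorname{supp}x']}$ for each nonzero $x'\in E$. It follows that
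$$E=\mathbb R^T,\qquad T=\{i\in S:N_S[i]\subseteq I\}.$$
The set $T$ contains $\operatorname{supp}x$, so it is nonempty. The next subspace is $\mathbb R^{S\setminus T}$.

Delete the nodes of $T$ one at a time. By (5), the closed neighborhood of each remaining node of $T$ stays inside $I$. Lemma B.3 therefore shows that $S\setminus T$ is good.

Finally, fix a family and consider the first round that deletes one of its members, say $i$. At the start of that round the family lies in $S$, where it is a clique of $M_S$. It is thus contained in $N_S[i]\subseteq I$. ∎

### B.3 Analysis of Steps 2–4

**The equations.** By Lemma B.4 and Condition 3.3, $\mathcal I$ is the span of the local minors that vanish on $\mathcal M$. These include the minors for
$$u\perp w\mid\mathrm{pa}(u),\qquad w<u,\quad w\notin\mathrm{pa}(u),$$
because each family lies in some $I_\alpha$. By F1, the positive definite common zeros of $\mathcal I$ are exactly $\mathcal M$.

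**The Lie algebra.** The space $\mathfrak a$ is the Lie algebra of the group of invertible $g$ that preserve every $F_\alpha$ and preserve $\mathcal I$ under $f(\Sigma)\mapsto f(g^\top\Sigma g)$.

Invertible diagonal matrices belong to this group. They preserve local tuples, they preserve $\mathcal M$ by (1), and $f_y(D\Sigma D)=f_{Dy}(\Sigma)$. By F5, there is a reflexive and transitive relation $\sqsubseteq$ such that
$$\mathfrak a=\operatorname{span}\{E_{ij}:i\sqsubseteq j\}.$$
If $i\sqsubseteq j$ and $i\ne j$, then $e^{tE_{ij}}=I+tE_{ij}$ preserves $\mathcal I$, and hence preserves $\mathcal M$. Proposition 2.1(a) gives $i\preceq j$.

**The eigenvectors.** Since $\mathfrak a$ contains all diagonal matrices, the discriminant of the characteristic polynomial is not identically zero on it. Almost surely, $L$ has $p$ distinct complex eigenvalues. The output vectors then form a basis of $\mathbb R^p$.

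Partition $[p]$ into classes by identifying $i$ and $j$ when $i\sqsubseteq j\sqsubseteq i$. The matrix $L$ is block triangular with respect to a suitable ordering of these classes. For a class $J$ and any $j\in J$, the subspace
$$V_J=\operatorname{span}\{e_i:i\sqsubseteq j\}$$
is $L$-invariant. Each eigenvalue of the block $L_{JJ}$ is an eigenvalue of $L|_{V_J}$. It is a simple eigenvalue of $L$, so its eigenvector lies in the complexification of $V_J$.

The spectrum of $L_{JJ}$ is closed under conjugation. It therefore supplies $|J|$ output vectors in $V_J$, which we label by the elements of $J$. The matrix $g=[\hat y_1,\dots,\hat y_p]$ is invertible, and $g_{ij}=0$ unless $i\sqsubseteq j$. Thus $g$ is admissible.

**The graph.** Since $g\in\mathfrak a$, we have $\hat y_j\in F_\alpha$ whenever $j\in I_\alpha$. By Condition 3.3 and Proposition 2.1(b), a local minor of the output features vanishes in every task exactly when the corresponding coordinate minor vanishes on $g^\top\mathcal Mg=\mathcal M$. By F1, this is equivalent to d-separation.

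No adjacent pair is therefore declared nonadjacent. Every nonadjacent pair is detected by conditioning on the parents of its later node, and that test is local. By F2, Step 4 returns the Markov equivalence class of $G$. This proves part (b).

### B.4 Running time

In Step 1, the matrix $[P_1x,\dots,P_{2d+3}x]$ has rank at most $d+1$ exactly when its kernel has dimension at least $d+2$. We therefore search for a $(2d+3)\times(d+2)$ matrix $Y$ such that
$$Y^\top Y=I,\qquad\det\sum_{l=1}^{d+2}\Big(\sum_{k=1}^{2d+3}Y_{kl}P_k\Big)^2=0.$$
The inner sums are real symmetric matrices. A nonzero kernel vector of the outer sum is thus annihilated by each of them, and is a valid $x$. The system has $O(d^2)$ variables and degree at most $2p$. It can be written down by interpolation and solved by F4 in $p^{O(d^2)}$ operations.

In Step 2, all minors lie in the space of polynomials of degree at most $d+1$ in the entries of $C$. This space has dimension $p^{O(d)}$. For each $(\alpha,\beta,s)$, repeatedly search for a local $y$ such that $\sum_kf_y(C^{(k)})^2=0$ and the coefficient vector of $f_y$ has positive squared distance from the span found so far. Each search has $O(d^2)$ variables and degree $O(d)$. Each success enlarges the span, so there are $p^{O(d)}$ searches.

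Step 3 is linear algebra in dimension $p^{O(d)}$, followed by one eigendecomposition. Step 4 evaluates $p^{O(d)}$ minors in each task. This proves part (c). ∎

## Appendix C. Proof of Proposition 2.1

**(a)** Suppose a DAG equivalent to $G$ has $i\to j$ and $\mathrm{ch}(j)\subseteq\mathrm{ch}(i)$. The replacement changes only the coefficient of $Z_i$ in the equations of $j$ and its children. All these edges are present, so $\mathcal M$ is preserved.

Conversely, suppose the replacement preserves $\mathcal M$ for every $t$. Given $a\perp b\mid S$, apply the replacement to its minor. The result vanishes on $\mathcal M$ for all $t$, which gives three rules.

- **(R1)** If $a=j$ and $i\notin S$, then $i\ne b$ and $i\perp b\mid S$. The coefficient of $t$ is a positive multiple of $\operatorname{Cov}(Z_i,Z_b\mid Z_S)$.
- **(R2)** If $j\in S$ and $i\notin S\cup\{a,b\}$, then $a\perp b\mid(S\setminus\{j\})\cup\{i\}$. This is the coefficient of $t^2$.
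- **(R3)** If $j\in S$ and $a=i$, then $j\perp b\mid(S\setminus\{j\})\cup\{i\}$. Subtract $t$ times row $i$ from row $j$, and take the coefficient of $t$.

By (R1), $i$ and $j$ cannot be d-separated, so they are adjacent.

Suppose $i\to j$. If a child $c$ of $j$ were not a child of $i$, then $i\perp c\mid\mathrm{pa}(c)$. Rule (R3) would separate the adjacent nodes $j$ and $c$. Hence $\mathrm{ch}(j)\subseteq\mathrm{ch}(i)$, as required.

Suppose instead that $j\to i$. In a topological order, let $u$ be the earliest child of $j$ that is an ancestor of $i$. We show that $\mathrm{pa}(u)=\mathrm{pa}(j)\cup\{j\}$.

- Let $w\in\mathrm{pa}(j)\setminus\mathrm{pa}(u)$. Then $u\perp w\mid\mathrm{pa}(u)$. If $u=i$, rule (R3) separates $j$ from its parent $w$. If $u\ne i$, rule (R2) separates $u$ from $w$ by a set that omits $j$, although $w\to j\to u$. Both are impossible.
- Let $w\in\mathrm{pa}(u)\setminus(\mathrm{pa}(j)\cup\{j\})$. By the choice of $u$, the node $w$ is not a child of $j$. Thus $j\perp w\mid S$, where $S$ is the parent set of the later of the two. Every node of $S$ precedes $u$. Rule (R1) gives $i\perp w\mid S$, although the directed path $w\to u\to\cdots\to i$ avoids $S$.

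So $j\to u$ is a covered edge. Reversing it preserves $\mathcal M$ by F2 and reduces the number of children of $j$. After finitely many reversals we reach an equivalent DAG with $i\to j$, and the first case applies.

**(b)** The group $\Gamma=\{g:g^\top\mathcal Mg=\mathcal M\}$ is closed in $GL_p(\mathbb R)$, because $\mathcal M$ is closed in the positive definite cone. It contains the invertible diagonal matrices. By F5 and part (a), $\preceq$ is transitive and
$$\operatorname{Lie}(\Gamma)=\operatorname{span}\{E_{ij}:i\preceq j\}.\tag{6}$$
The admissible matrices form a group with this same Lie algebra, so its identity component lies in $\Gamma$.

An admissible matrix is block triangular with respect to the classes of $\preceq$. After multiplication by a diagonal sign matrix, every diagonal block has positive determinant. We can then connect it to the identity by shrinking the off-diagonal blocks to zero and deforming each diagonal block. Hence every admissible matrix lies in $\Gamma$. ∎

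## Appendix D. Proof of Theorem 3.2

First let $p=d+1$. Split the nodes into a set $T$, two nodes $x,y$, and a set $J$, where
$$|T|=t=\lfloor(d-1)/2\rfloor,\qquad|J|=c=\lceil(d-1)/2\rceil.$$
Let $G_1$ be the complete DAG in the order $T,x,y,J$. Obtain $G_0$ by deleting $x\to y$. The only d-separation in $G_0$ is $x\perp y\mid T$. Thus $\mathcal M(G_0)$ is the zero set, in the positive definite cone, of its minor $f$. This hypersurface is smooth, since the coefficient of $\Sigma_{xy}$ in $f$ is $\det\Sigma_{TT}>0$.

For $\Sigma\in\mathcal M(G_0)$, define the linear form $\lambda_\Sigma(L)=(\partial_Lf)(\Sigma)$. If all these forms vanish at $L$, the vector field $\Sigma\mapsto L^\top\Sigma+\Sigma L$ is tangent to the closed hypersurface $\mathcal M(G_0)$. Its flow then preserves the hypersurface, so $L\in\operatorname{Lie}(\Gamma)$.

Rules (R1)–(R3) exclude $i\preceq j$ in the following cases:

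- $j\in\{x,y\}$, and $i$ is the other of these two nodes or lies in $J$;
- $j\in T$ and $i\in J\cup\{x,y\}$.

By (6), the forms $\lambda_\Sigma$ span a space of dimension at least
$$2(c+1)+t(c+2)=\lfloor(d+3)^2/4\rfloor-2\ge K.$$
Choose $K$ points of $\mathcal M(G_0)$ whose forms are linearly independent, and consider
$$\Phi(g,\theta^{(1)},\dots,\theta^{(K)})=\big(g^\top\Sigma(\theta^{(k)})g\big)_{k=1}^K.$$
At $g=I$ and the chosen points, varying $\theta^{(k)}$ gives the tangent hyperplane in the $k$-th factor. Varying $g$ gives arbitrary values to the $K$ normal components. Hence $\Phi$ is a submersion on a nonempty open set.

The parametrization of $G_1$ is a diffeomorphism onto the positive definite cone. Every value of $\Phi$ therefore corresponds to a parameter tuple for $G_1$. Preimages of null sets under a submersion are null. We can thus choose a point of the open set at which neither the $G_0$ parameters nor the corresponding $G_1$ parameters have been removed. There, $G_0$ with mixing matrix $g^\top$ and $G_1$ with mixing matrix $I$ give the same covariances.

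For $p>d+1$, add isolated nodes to both graphs and leave them unmixed. The map $\Phi$ is extended by the identity on their variances and remains a submersion. ∎

## Appendix E. Proof of Corollary 3.1

For $n\ge p$, the samples almost surely reveal the range of $A$, so we again take $A$ square. Let $\mathcal Y$ be the set of covariance tuples produced by models satisfying Conditions 3.1–3.3. These conditions and Definition 3.1 are first-order statements over the reals. By Theorem 3.1 and F3, there is a semialgebraic map $\Psi$ on $\mathcal Y$ whose value recovers every such model with the given covariances.

By F3, partition $\mathcal Y$ into finitely many embedded manifolds with two properties. On each one, the features given by $\Psi$ are $C^1$ and the class is constant. Moreover, a manifold that meets the closure of another has smaller dimension than that other.

Among the manifolds within distance $n^{-1/3}$ of the tuple of sample covariances, choose one of least dimension. Choose a point on it whose distance is within $1/n$ of the infimum, and apply $\Psi$. If no manifold qualifies, return any output.

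The sample covariances lie within $O_P(n^{-1/2})$ of the true tuple. With probability tending to one, the manifold containing the true tuple qualifies, and every manifold whose closure misses that tuple does not. All other manifolds have larger dimension. The correct manifold is therefore chosen, and the selected point is within $O_P(n^{-1/2})$ of the truth. The claim follows because $\Psi$ is locally Lipschitz there. ∎

## Appendix F. Standard results used in the proofs

**F1** ([17, 18]). The map $\theta\mapsto\Sigma(\theta)$ is a diffeomorphism onto $\mathcal M(G)$, with inverse given by regression on the parents. A positive definite matrix lies in $\mathcal M(G)$ exactly when each node is independent of every earlier non-parent given its parents. The coordinate minor for $(a,b\mid S)$ vanishes on $\mathcal M(G)$ exactly when $a\perp b\mid S$. Equivalently, $S$ separates $a$ from $b$ in the moral graph of the ancestors of $S\cup\{a,b\}$.

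**F2** ([18, 19]). The skeleton and the unshielded colliders determine the Markov equivalence class. Given any set that d-separates the endpoints of an unshielded triple, the triple is a collider exactly when its middle node is outside that set. Reversing a covered edge $j\to u$, meaning one with $\mathrm{pa}(u)=\mathrm{pa}(j)\cup\{j\}$, gives a Markov equivalent DAG.

**F3** ([20, 21]). Sets defined by first-order formulas over the reals are semialgebraic. Semialgebraic maps do not increase dimension, and the dimension of the domain is at most that of the image plus the largest fiber dimension. Semialgebraic subsets of $\mathbb R^m$ of dimension below $m$ are null. A semialgebraic family of nonempty sets has a semialgebraic selection. Semialgebraic maps are piecewise $C^1$. Every finite semialgebraic partition can be refined into finitely many embedded manifolds such that the frontier of each is a union of lower-dimensional ones.

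**F4** ([21, Chapter 13]). Consider a bounded number of polynomial equations and inequalities of degree at most $\Delta\ge2$ in $m$ variables. One can decide whether they have a real solution, and find one if so, with $\Delta^{O(m)}$ arithmetic operations and univariate root extractions. Any number of equations can first be combined into one by summing squares.

**F5.** A Lie algebra of $p\times p$ matrices that contains all diagonal matrices equals $\operatorname{span}\{E_{ij}:i\sqsubseteq j\}$ for a reflexive and transitive relation $\sqsubseteq$. Indeed, the off-diagonal $E_{ij}$ are eigenvectors, with distinct nonzero eigenvalues, of commutation with a generic diagonal matrix. Transitivity follows from $[E_{ij},E_{jl}]=E_{il}$ for distinct $i,j,l$.
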